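# Aligned Center-outward Ranks in VARMA Portmanteau Tests: Consistent Estimation May Save Only Half a Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin and Liu (2022) calibrate their rank-based portmanteau tests for $d$-dimensional VARMA$(p,q)$ models with $d^2(m-p-q)$ degrees of freedom, where $m$ is the number of lags. Their theory treats one innovation density at a time. We show how much is lost when the level must hold uniformly over densities. We assume a fixed $m$, regular grids, and bounded Hölder spherical scores such as Spearman's. For an open set of parameter values, we construct sequences of finite Gaussian mixtures along which the sum of squared rank autocovariances, minimized over a fixed neighborhood of the true parameter, has a tail probability at least as large as that of $\frac12\chi^2_{d^2m}+\frac12\chi^2_{d^2m-1}$, up to an arbitrarily small error. The law $\chi^2_{d^2m}$ is always an upper bound. Thus an estimator that is consistent along these sequences saves at most half a degree of freedom, instead of $d^2(p+q)$. For $m>d(p+q)$ and almost every such parameter value, the weighted statistic of Hallin and Liu rejects the true model with probability tending to one whenever it is evaluated at an estimator that is consistent along the sequence and rounded to a polynomially fine lattice.

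## 1 Introduction

### 1.1 The degrees of freedom of a portmanteau test

Since Box and Pierce (1970), residual autocorrelations have been assessed by a simple rule: add their squares, and subtract one degree of freedom for each fitted parameter. Hosking (1980), among others, extended the rule to VARMA models. It also applies when the estimator minimizes the portmanteau statistic itself (Gourieroux and Jasiak, 2023). The reason is geometric. As the parameter moves near its true value, the vector of residual autocorrelations sweeps out an approximately flat surface, and estimation removes the component parallel to that surface.

Rank-based procedures for ARMA models with estimated parameters were developed by Hallin and Puri (1994). Hallin and Liu (2022), henceforth HL, construct multivariate portmanteau tests from the center-outward ranks and signs of Hallin et al. (2021) and the R-estimators of Hallin, La Vecchia and Liu (2022).

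One of their main arguments for ranks concerns uniformity. When the innovation density $f$ is unspecified, the level constraint bears on the supremum over $f$ of the rejection probability, and distribution-free tests control that supremum automatically. This argument applies to the ranks of the exact residuals, whose ancillarity is studied further by Hallin, Werker and Zhou (2026). A portmanteau test must use *aligned* ranks, computed at an estimated parameter, and HL's Proposition 4.3 is accordingly stated for a fixed $f$. We ask whether a uniform version is possible, perhaps with a better estimator.

### 1.2 A lower bound for aligned ranks

We work with a fixed number of lags, regular grids, bounded Hölder spherical scores, and a true parameter whose characteristic roots are simple and positive. We construct innovation densities, depending on the series length $n$, under which the relevant part of the surface collapses to a *half-line*, up to an arbitrarily small error (Proposition 3.1). This happens for all $d$, $p$ and $q$, although the parameter has dimension $d^2(p+q)$. There are two consequences.

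- For the sum of squared rank autocovariances, an estimator that is consistent along these densities saves at most half a degree of freedom (Proposition 4.1). The bound is sharp up to that half degree.
- For HL's weighted statistic with more than $d(p+q)$ lags, a consistent estimator leads to rejection unless its error is exponentially small in $\sqrt n$ (Proposition 4.2). For almost every such parameter value, rounding to a root-$n$ lattice rules out that accuracy.

Neither statement contradicts a result for fixed $f$. They limit the extent to which such results can be made uniform.

Several ingredients are known. The use of rare, remote observations to defeat uniformity goes back to Bahadur and Savage (1956), and the propagation of an outlier through ARMA residuals is familiar in robust estimation (Muler, Peña and Yohai, 2009). Mixtures of chi-square laws for distances to cones go back to Chernoff (1954). Closest in spirit, Andrews and Mikusheva (2016) explain how curvature can invalidate the subtraction of degrees of freedom in minimum-distance problems. To our knowledge, no lower bound of the present kind was available for aligned ranks, even for $d=1$. The proof adapts a stability argument for optimal transport (Gigli, 2011; Ghosal and Sen, 2022) and the isolation method of Mulmuley, Vazirani and Vazirani (1987), in the several-solution form of Röglin and Teng (2009).

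Section 2 sets out the framework. Section 3 describes the construction, Section 4 draws its consequences, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Notation and general setting

### 2.1 VARMA models

Fix $d,m\ge1$ and $p,q\ge0$ with $p+q\ge1$, and put
$$k=d^2(p+q),\qquad D=d(p+q),\qquad \nu=d^2m.$$
Vectors and matrices carry the Euclidean norm $|\cdot|$, and a prime denotes transposition. The parameter $\theta\in\mathbb R^k$ lists the coefficients of
$$A_\theta(z)=I_d-\sum_{i=1}^pA_iz^i,\qquad B_\theta(z)=I_d+\sum_{i=1}^qB_iz^i.$$
Under ${\rm P}^{(n)}_{\theta_0;f}$, the observations $X_1,\dots,X_n$ solve the VARMA equation with these polynomials at $\theta_0$, and the innovations $\epsilon_t$ are i.i.d. with density $f$. As in HL, initial values are zero. The residuals at $\theta$ are then
$$Z_t(\theta)=\sum_{j=0}^{t-1}\Psi_j(\theta)\epsilon_{t-j},\qquad \sum_{j\ge0}\Psi_j(\theta)z^j=B_\theta^{-1}A_\theta A_{\theta_0}^{-1}B_{\theta_0}(z).\tag{2.1}$$

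Let $\Theta^+$ be the set of $\theta$ for which $\pi_\theta(z)=\det A_\theta(z)\det B_\theta(z)$ has $D$ distinct roots in $(1,\infty)$. It is a nonempty open set of causal, invertible and identified models.

Let $\mathcal M$ be the class of mean-zero finite mixtures of Gaussian densities with a common scalar covariance matrix. These densities are smooth and positive, have moments of all orders, and have Lipschitz location scores. They therefore satisfy HL's Assumptions 2 and 4.

### 2.2 Center-outward ranks and scores

Let ${\rm U}_d$ be the law on the unit ball with independent uniform radius and uniform direction. A *grid* consists of $n$ points of the ball, repetitions allowed. An *assignment* is an arrangement $(u_1,\dots,u_n)$ of these points. It is *optimal* for $z_1,\dots,z_n$ if it maximizes $\sum_t\langle z_t,u_t\rangle$.

Write $(F_t(\theta))_{t\le n}$ for an optimal assignment for the residuals, chosen arbitrarily in case of ties. The modulus and direction of $F_t(\theta)$ are the normalized center-outward rank and the sign of $Z_t(\theta)$.

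**Assumption 1.** The score is $J(u)=J_0(|u|)u/|u|$, with $J(0)=0$, normalized so that $\int JJ'\,d{\rm U}_d=I_d$. The function $J_0$ is Hölder on $[0,1]$ with exponent $\beta\in(0,1]$, and $J_0(0)=0\ne J_0(1)$. Near some $r_*\in(0,1)$, it is continuously differentiable with nonzero derivative.

Then $J$ is bounded, $\beta$-Hölder and centered under ${\rm U}_d$. Spearman scores qualify. So do van der Waerden scores capped at any level, and sign scores smoothed in an arbitrarily small neighborhood of the origin.

**Assumption 2.** For some $a>0$ and all large $n$:

(i) the Wasserstein distance $W_1$ between the uniform law on the grid and ${\rm U}_d$ is at most $n^{-a}$;

(ii) distinct gridpoints are at least $n^{-1/a}$ apart;

(iii) the average of $J$ over the grid is $o(n^{-1/4})$.

This holds for the equispaced univariate grid. It also holds for HL's planar grids with equally spaced rays, when the numbers of rays and of circles both grow as powers of $n$.

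### 2.3 Two portmanteau statistics

Define
$$\Gamma_i(\theta)=(n-i)^{-1/2}\sum_{t=i+1}^nJ(F_t(\theta))J(F_{t-i}(\theta))',$$
and regard $\Gamma(\theta)=(\Gamma_1(\theta),\dots,\Gamma_m(\theta))$ as a vector in $\mathbb R^\nu$. The rank version of the classical statistic is
$$Q(\theta)=|\Gamma(\theta)|^2.$$

HL insert a weight matrix. Let $\mathbf c(z)=\sum_{i\ge1}\mathbf c_iz^i$ be the $k\times d^2$ matrix that stacks
$$z^r(A_\theta^{-1}B_\theta)(z)\otimes B_\theta^{-1}(z)'\quad(1\le r\le p),\qquad z^rI_d\otimes B_\theta^{-1}(z)'\quad(1\le r\le q),$$
and let $\mathbf C=(\mathbf c_1,\dots,\mathbf c_m)$. Call a $d^2\times d^2$ matrix $\mathbf K$ *admissible* at $\theta$ if $\mathbf C(I_m\otimes\mathbf K)\mathbf C'$ is invertible. For such a matrix, set
$$\mathbf E=I_\nu-(I_m\otimes\mathbf K)\mathbf C'\,[\mathbf C(I_m\otimes\mathbf K)\mathbf C']^{-1}\mathbf C,\qquad Q^*(\theta;\mathbf K)=\Gamma(\theta)'(\mathbf E\mathbf E')^-\Gamma(\theta),$$
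where $^-$ is the Moore–Penrose inverse. The statistic in HL's equation (4.18) is $Q^*$ evaluated at estimators of $\theta$ and of a cross-information matrix $\mathbf K_f$.

For fixed $f$, their analysis rests on the expansion
$$\Gamma(\theta_0+n^{-1/2}\tau)=\Gamma(\theta_0)-(I_m\otimes\mathbf K_f)\mathbf C'\tau+o_{\rm P}(1).\tag{2.2}$$
When the linear term has rank $k$, minimizing the squared norm of the affine part over $\tau$ gives the limit $\chi^2_{\nu-k}$. Without (2.2), distribution-freeness still gives the following elementary bounds.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold. For all $\theta_0$ and $x>0$, with suprema over all densities,*
$$\lim_n\sup_f{\rm P}^{(n)}_{\theta_0;f}\big(Q(\theta_0)>x\big)={\rm P}(\chi^2_\nu>x).$$
*Moreover, for any data-dependent $\widehat{\mathbf K}$ admissible at $\theta_0$,*
$$\limsup_n\sup_f{\rm P}^{(n)}_{\theta_0;f}\big(Q^*(\theta_0;\widehat{\mathbf K})>x\big)\le{\rm P}(\chi^2_{\nu-k}>x).$$

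## 3 Innovation densities under which alignment acts along a half-line

### 3.1 The construction

We take
$$\epsilon_t=\xi_t+G\zeta_t,\qquad G=\exp(\kappa\sqrt n),\tag{3.1}$$
where $(\xi_t)$ and $(\zeta_t)$ are independent i.i.d. sequences. The law of $\xi_t$ is fixed and supported on the unit ball. The vector $\zeta_t$ is zero with probability $1-\lambda/\sqrt n$. Otherwise it is uniform on the set $\mathcal Z$ of the $2d$ signed coordinate vectors, and we speak of a *shock*.

At $\theta_0$, a shock affects one residual. At $\theta\ne\theta_0$, it leaves an echo $G\Psi_j(\theta)\zeta$ whose length is of order
$$L(\theta)=\log^+(G|\theta-\theta_0|).$$
Because the roots are positive, the echo keeps its direction over long stretches. It therefore adds nearly the same positive semidefinite matrix to every $\Gamma_i$, whatever the direction of $\theta-\theta_0$. For $d=1$, this already produces a half-line.

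For $d\ge2$, the added matrix would ordinarily depend on the direction of the echo. To prevent this, we place part of the mass of $\xi_t$ on $d$ thin plates, whose normals are linearly independent but all close to one vector $\mathbf e$. Any displacement much larger than the thickness of the plates pushes observations off at least one plate. As long as the displacement is small compared with the unit ball, the resulting mean change of score is almost parallel to $\mathbf e$.

### 3.2 The aligned rank autocovariances

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, and let $\theta_0\in\Theta^+$ and $\eta\in(0,1)$. There exist constants $\kappa,\delta,C>0$, a unit vector $\mathbf e$, densities $f_n\in\mathcal M$, nonrandom functions $s=s_n(\theta)\ge0$, and random vectors $N=(N_1,\dots,N_m)$ with the following properties under ${\rm P}^{(n)}_{\theta_0;f_n}$.*

*The vector $N$ does not depend on $\theta$ and is asymptotically $\mathcal N(0,I_\nu)$. With probability tending to one, simultaneously for all $|\theta-\theta_0|\le\delta$ and $i\le m$:*

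*(i) $|\operatorname{tr}\Gamma_i(\theta)-\operatorname{tr}N_i-s|\le3\eta(1+s)$;*

*(ii) $|\Gamma_i(\theta)-N_i-s\,\mathbf e\mathbf e'|\le3\eta(1+s)$ whenever $s<1/\eta$;*

*(iii) $|\theta-\theta_0|\le\exp\{C(1+s)-\kappa\sqrt n\}$.*

The phenomenon is not caused by a lack of identification. After division by $G(\lambda/d)^{1/2}n^{-1/4}$, the innovations (3.1) have mean $o(1)$, covariance tending to $I_d$, and fourth moments $O(\sqrt n)$. By Chebyshev's inequality, the rescaled sample autocovariances of $X_t$ converge to those of the model $\theta_0$. For example, the Yule–Walker estimator remains consistent when $q=0$.

## 4 Consequences for portmanteau tests

### 4.1 Half a degree of freedom

Let $\bar\chi^2_\nu$ denote the mixture of $\chi^2_\nu$ and $\chi^2_{\nu-1}$ with equal weights.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold, and let $\theta_0\in\Theta^+$. For all $x>0$ and $\varepsilon>0$, there exist $\delta>0$ and $f_n\in\mathcal M$ such that*
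$$\liminf_n{\rm P}^{(n)}_{\theta_0;f_n}\Big(\min_{|\theta-\theta_0|\le\delta}Q(\theta)>x\Big)\ge{\rm P}(\bar\chi^2_\nu>x)-\varepsilon.$$
*In particular, the same bound holds for $Q(\hat\theta)$, for every estimator $\hat\theta$ that is consistent under ${\rm P}^{(n)}_{\theta_0;f_n}$.*

No rate of convergence is imposed on the estimator. It may even use knowledge of $\theta_0$ and $f_n$ to make $Q$ as small as possible. By Proposition 2.1, the right-hand side cannot be raised above ${\rm P}(\chi^2_\nu>x)$.

The loss is substantial. For $d=2$, $p=q=1$ and $m=5$, the usual 5% critical value is the $\chi^2_{12}$ quantile $21.03$. The lower bound for the rejection probability then exceeds $0.36$, while the upper bound for the minimized statistic is below $0.40$. For $d=5$, $p=q=1$ and $m=10$, the lower bound is about $0.75$.

### 4.2 The weighted statistic

The statistic $Q^*$ discards $k$ directions by construction, so Proposition 4.1 does not apply to it. However, it does not discard the direction produced by the echoes.

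**Proposition 4.2.** *Let Assumptions 1 and 2 hold, and let $m>d(p+q)$.*

*(i) For every $\theta_0\in\Theta^+$, there exist $c,\delta>0$ and $f_n\in\mathcal M$ such that, with ${\rm P}^{(n)}_{\theta_0;f_n}$-probability tending to one,*
$$Q^*(\theta;\mathbf K)\ge cn$$
*for all $\theta$ with $e^{-c\sqrt n}\le|\theta-\theta_0|\le\delta$ and all $\mathbf K$ admissible at $\theta$.*

*(ii) Fix $b>0$. For Lebesgue-almost every $\theta_0\in\Theta^+$, the following holds along that sequence. If $\hat\theta$ is consistent and takes values in $n^{-b}\mathbb Z^k$, and $\widehat{\mathbf K}$ is admissible at $\hat\theta$, then*
$${\rm P}^{(n)}_{\theta_0;f_n}\big(Q^*(\hat\theta;\widehat{\mathbf K})>x\big)\to1\quad\text{for every }x.$$

The proof of HL's Lemma 4.2 uses asymptotic discreteness of the estimator, which is ordinarily obtained by rounding with $b=1/2$. That operation is harmless for fixed $f$, but not uniformly in $f$.

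## 5 Conclusions

For the scores and grids considered here, consistent estimation cannot deliver the classical reduction in degrees of freedom uniformly over innovation densities. Uniform validity is still available by other means. By Proposition 2.1, one may minimize $Q$ over $\theta$ and use $d^2m$ degrees of freedom. One may also minimize $Q^*$, with admissible matrices $\mathbf K$, and use $d^2(m-p-q)$. Proposition 4.2 shows that the latter minimization cannot be replaced by evaluation at a consistent, rounded estimator.

Our densities depend on $n$ and contain very large shocks, so the results concern the supremum over $f$ and do not describe a typical fixed density. We have not treated unmodified sign or van der Waerden scores, or estimators that leave the neighborhood of $\theta_0$ with nonvanishing probability. We also do not know whether the remaining half degree of freedom can always be saved.

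## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line. We use the concentration bound
$${\rm P}(|Y-{\rm E}Y|>y)\le2\exp\{-y^2/(2Mb^2)\}\tag{A.1}$$
in two situations:

- $Y$ is a function of $M$ independent variables, and changing one variable changes $Y$ by at most $b$ (McDiarmid, 1989).
- $Y$ is a function of a uniform permutation of $M$ objects, and a transposition changes $Y$ by at most $b$ (Maurey, 1979; see also McDiarmid, 1989).

Matrices are treated entry by entry.

### A.1 The law of $\xi_t$

Given a basis $\mathbf e_1,\dots,\mathbf e_d$ and numbers $\sigma>0$ and $K\ge2$, say that $h\in\mathbb R^d$ has *pattern* $\varsigma\in\{-1,0,1\}^d$ if
$$\varsigma_r\langle\mathbf e_r,h\rangle\ge2\sigma\ \text{ when }\varsigma_r\ne0,\qquad|\langle\mathbf e_r,h\rangle|\le\sigma/K\ \text{ when }\varsigma_r=0.$$

**Lemma A.1.** *Fix $\eta\in(0,1)$. There are a unit vector $\mathbf e$, a basis of unit vectors $\mathbf e_r$, and constants $c,C$ such that, for every small $\sigma>0$, some gradient $T$ of a convex function has the following properties.*

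*(a) $T$ is Lipschitz. It maps the closed unit ball onto itself with a Lipschitz inverse $T^{-1}$, is the identity near $0$, and equals $z/|z|$ for $|z|\ge1$.*

*Let $U\sim{\rm U}_d$, $\xi=T^{-1}(U)$ and $g(h)={\rm E}J(T(\xi+h))$. Then, for all $K\ge2$:*

*(b) $|g(h)|\le C\min\{1,(|h|/\sigma)^\beta\}$.*

*(c) $|g(h)-J(h/|h|)|\le CK^{-\beta}$ if $|h|\ge K$.*

*(d) For each $\varsigma\ne0$, there is a vector $g_\varsigma$ with*
$$c\le|g_\varsigma|\le C,\qquad\big|g_\varsigma g_\varsigma'-|g_\varsigma|^2\mathbf e\mathbf e'\big|\le\eta|g_\varsigma|^2,$$
*such that $|g(h)-g_\varsigma|\le CK^{-\beta}$ whenever $h$ has pattern $\varsigma$ and $|h|\le1/K$.*

**Proof.** Choose any unit vector $\mathbf e$. The vector $v=\nabla J(r_*\mathbf e)\mathbf e$ is a nonzero multiple of $\mathbf e$. Choose a closed ball $\mathcal B\subset\{0<|u|<1\}$ around $r_*\mathbf e$, and a basis of unit vectors $\mathbf e_r$ close to $\mathbf e$, so that
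$$|\nabla J(u)\mathbf e_r-v|\le\eta|v|/3\qquad(u\in\mathcal B,\ r\le d).\tag{A.2}$$
In the interior of $\mathcal B$, take disjoint closed balls $\mathcal B_r$ with centers $o_r$. Take smooth functions $0\le b_r\le1$, supported in $\mathcal B_r$ and equal to one near $o_r$.

Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise, and write $\dot H$ for its derivative. Put $y_r(z)=\langle\mathbf e_r,z-o_r\rangle/\sigma$ and define
$$\varphi(z)=H(|z|)+\sum_rw_r\sigma\,b_r(z)H(y_r(z)),\qquad T=\nabla\varphi,$$
with weights $w_r>0$ to be chosen independently of $\sigma$.

Almost everywhere in the unit ball, and uniformly in $\sigma$,
$$\nabla T=I_d+\sum_r\frac{w_rb_r}{\sigma}1_{\{|y_r|<1\}}\mathbf e_r\mathbf e_r'+O(\max_rw_r).\tag{A.3}$$
For small weights, $\varphi$ is thus strongly convex on the ball. It is locally convex everywhere, hence convex. The map $T$ is injective on the ball and is the identity there outside the interiors of the $\mathcal B_r$, so it maps each $\mathcal B_r$ onto itself. This proves (a). Part (b) follows because $g(0)=0$ and $T$ is $C/\sigma$-Lipschitz. Part (c) follows from $|\xi|\le1$.

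By (A.3) and a change of variables, the density of $\xi$ on $\mathcal B_r\cap\{|y_r|>1\}$ is bounded uniformly in $\sigma$. On $\{|y_r|<1\}$, in a fixed neighborhood of $o_r$, it is at least $cw_r/\sigma$. Put
$$Y_r=|\varsigma_r|\,w_rb_r(\xi)\,(\varsigma_r-y_r(\xi))\,1_{\{|y_r(\xi)|\le1\}}.$$
If $\varsigma_r\ne0$, then $\varsigma_rY_r\ge0$ and $c_1w_r^2\le{\rm E}|Y_r|\le2w_r$, with $c_1$ independent of $\sigma$ and of the weights. Choose the weights successively so that $2\sum_{l>r}w_l\le c_1w_r^2/3$ for each $r$. For $\varsigma\ne0$, the first nonzero term then dominates, and
$$\Big|\sum_r{\rm E}Y_r\Big|\ge\frac12\sum_r{\rm E}|Y_r|\ge c.$$

Set $g_\varsigma={\rm E}J(U+\sum_rY_r\mathbf e_r)$. At most one $Y_r$ is nonzero. When $Y_r\ne0$ and the weights are small, the segment from $U$ to $U+Y_r\mathbf e_r$ lies in $\mathcal B$. Hence (A.2) and ${\rm E}J(U)=0$ give
$$\Big|g_\varsigma-v\sum_r{\rm E}Y_r\Big|\le\frac{2\eta}3\Big|v\sum_r{\rm E}Y_r\Big|.$$
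This implies the two displayed properties in (d).

Finally, uniformly in $\sigma$,
$$T(\xi+h)-U=\sum_rw_rb_r(\xi)\big[\dot H(y_r(\xi+h))-\dot H(y_r(\xi))\big]\mathbf e_r+O(|h|).$$
Let $h$ have pattern $\varsigma$, with $|h|\le1/K$. The right-hand side is $\sum_rY_r\mathbf e_r+O(1/K)$, unless $\xi\in\mathcal B_r$ and $1<|y_r(\xi)|\le1+|h|/\sigma$ for some $r$. That event has probability $O(|h|)$. Since $J$ is bounded and Hölder, (d) follows. ∎

### A.2 The echo of one shock

**Lemma A.2.** *Let $\theta_0\in\Theta^+$. For $\theta$ in a small closed ball around $\theta_0$,*
$$\Psi_j(\theta)=\sum_{l=1}^DR_l(\theta)\rho_l(\theta)^j\qquad(j\ge1),$$
*where the $\rho_l(\theta)$ lie in fixed disjoint compact subintervals of $(0,1)$ and $\max_l|R_l(\theta)|\ge c|\theta-\theta_0|$. On that ball, for some $\bar\rho<1$,*
$$|\Psi_j(\theta)-\Psi_j(\tilde\theta)|\le C\bar\rho^{\,j}|\theta-\tilde\theta|.\tag{A.4}$$

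**Proof.** The rational function in (2.1) has denominator $\det B_\theta\det A_{\theta_0}$ and a numerator of degree at most $D$. Near $\theta_0$, the denominator has $D$ simple real roots $1/\rho_l(\theta)$. Partial fractions give the expansion, with $R_l$ and $\rho_l$ smooth in $\theta$ and $R_l(\theta_0)=0$. This yields (A.4).

It remains to show that the differential of $(R_l)_l$ at $\theta_0$ is injective. A direction $(\dot A,\dot B)$ in its kernel annihilates the derivative of (2.1), so $\dot AA_{\theta_0}^{-1}=\dot BB_{\theta_0}^{-1}$. The two sides have no common pole, are bounded at infinity, and vanish at zero. By Liouville's theorem both vanish, so $\dot A=\dot B=0$. ∎

**Lemma A.3.** *Let $g$ be as in Lemma A.1 and the $\rho_l$ as in Lemma A.2. There are $c_0,C_0>0$, independent of $\sigma$, with the following property. Let $x_0,v_1,\dots,v_D\in\mathbb R^d$, and put*
$$x_j=\sum_lv_l\rho_l^j\quad(j\ge1),\qquad V=\max_l|v_l|,\qquad S_i=\sum_{j\ge i}g(x_j)g(x_{j-i})'.$$
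*Then some $s\ge0$ satisfies $s\ge c_0\log^+(V/\sigma)-C_0$ and, for all $i\le m$,*
$$|\operatorname{tr}S_i-s|\le2\eta s+C_0.$$
*If $V\le1$, then also $|S_i-s\,\mathbf e\mathbf e'|\le2\eta s+C_0$ for all $i\le m$.*

**Proof.** Fix a large $K>\max(D,2)$. In this proof, "bounded" means bounded by a quantity that may depend on $K$, but not on $\sigma$, $x_0$ or the $v_l$.

Consider a nonzero scalar or vector combination of the sequences $\rho_l^j$. The ratio of the norms of two nonzero terms is geometric in $j$, at a rate bounded away from one. After boundedly many indices are deleted, the positive integers therefore split into boundedly many intervals, on each of which one term exceeds in norm $K$ times the sum of the norms of the others. That term is geometric, so its norm spends a bounded time in any range whose endpoints have a bounded ratio.

Apply this to $x_j$, with the range $[1/(2K),2K]$, and to each $\langle\mathbf e_r,x_j\rangle$, with the range $[\sigma/(2K),4\sigma]$. Take the common refinement. Apart from boundedly many indices, we obtain boundedly many intervals $I$. On each of them, $x_j$ has a fixed dominant term $v_l\rho_l^j$ and, because the $\rho_l$ are positive, a fixed pattern $\varsigma$. There are three cases.

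1. $\varsigma=0$. Then $|x_j|\le C\sigma$ on $I$. By geometric decay and Lemma A.1(b), $\sum_{j\in I}|g(x_j)|$ is bounded.
2. $\varsigma\ne0$ and $|x_j|\le1/K$ on $I$. Put $g_I=g_\varsigma$.
3. $\varsigma\ne0$ and $|x_j|\ge K$ on $I$. Put $g_I=J(v_l/|v_l|)$.

In cases 2 and 3, the interval is finite, $c\le|g_I|\le C$, and $|g(x_j)-g_I|\le CK^{-\beta}$ on $I$, with $c,C$ independent of $K$ and $\sigma$. Summing over these intervals, set $s=\sum_I|I|\,|g_I|^2$. Then
$$\Big|S_i-\sum_I|I|\,g_Ig_I'\Big|\le CK^{-\beta}s+C_K.$$
Taking $K$ large gives the trace bound. If $V\le1$, then $|x_j|\le D<K$, so case 3 does not occur, and Lemma A.1(d) gives the matrix bound.

In case 1, $V(\min_l\rho_l)^j\le2|x_j|\le C\sigma$. This forces $j\ge c\log(V/\sigma)-C$. All but boundedly many smaller indices thus belong to cases 2 and 3, which proves the lower bound on $s$. ∎

### A.3 Three facts about optimal assignments

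From here until the end of Section A.4, $T$ is fixed and constants may depend on $\sigma$. Write $U_t=T(\xi_t)$ and $a_0=\frac12\min\{a,1/(d+2)\}$.

**Lemma A.4.** *With probability tending to one, the following holds for all $r\ge n^{-a_0}$. Suppose that $|z_t-\xi_t|\le r$ for all but $rn$ indices, and that $(u_t)$ is optimal for $(z_t)$. If $|u|\le1$ and $\langle z-z_t,u-u_t\rangle\ge0$ for all $t$, then*
$$|u-T(z)|\le Cr^{1/(2d+6)}.$$
*In particular, this applies to every pair $(z_t,u_t)$.*

**Proof.** A partition into cubes of side $n^{-1/(d+2)}$ shows that the empirical law of the $U_t$ is within $O_{\rm P}(n^{-1/(d+2)})$ of ${\rm U}_d$ in $W_1$. We may therefore assume that it is within $r$ of both ${\rm U}_d$ and the grid. Let $(u_t^0)$ be an assignment with $\sum_t|u_t^0-U_t|\le rn$.

Let $\mathcal I=\{t:|z_t-\xi_t|\le r\}$. Rearrange $(u_t)_{t\in\mathcal I}$ into $(\tilde u_t)_{t\in\mathcal I}$ so that $\tilde u_t=u_t^0$ for all but $rn$ indices.

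The conjugate $\psi$ of $\varphi$ is strongly convex on the ball, with bounded gradient $T^{-1}$. Thus
$$\psi_t(y)=\psi(y)-\psi(U_t)-\langle\xi_t,y-U_t\rangle$$
lies between $c|y-U_t|^2$ and $2|y-U_t|$. Optimality gives $\sum_{\mathcal I}\langle\xi_t,\tilde u_t-u_t\rangle\le2rn$. Consequently,
$$c\sum_{\mathcal I}|u_t-U_t|^2\le\sum_{\mathcal I}\psi_t(u_t)\le\sum_{\mathcal I}\psi_t(\tilde u_t)+2rn\le Crn.$$

Put $\varrho=r^{1/(d+3)}$. We may assume $\varrho$ is small, since otherwise the claim is trivial. At most $Cn\varrho^{d+1}$ indices lie outside $\mathcal I$ or have $|u_t-U_t|>\varrho$. For any $|y|\le1$, at least $n(c\varrho^d-r/\varrho)$ of the $U_t$ lie within $2\varrho$ of $y$. Some $t$ therefore has $|u_t-y|\le3\varrho$ and $|z_t-T^{-1}(y)|\le C\varrho$. It follows that
$$\langle z-T^{-1}(y),u-y\rangle\ge-C\varrho(1+|z|)\qquad(|y|\le1).\tag{A.5}$$

If $|z|\ge2$, take $y=z/|z|=T(z)$ in (A.5). This gives $|u-y|^2\le2(1-\langle u,y\rangle)\le C\varrho$.

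If $|z|<2$, put $u^*=T(z)$ and $y=(u+u^*)/2$. By Lemma A.1(a), $\langle z-T^{-1}(u^*),u-u^*\rangle\le0$. Combining this with (A.5) gives
$$c|u-u^*|^2\le\langle T^{-1}(y)-T^{-1}(u^*),u-u^*\rangle\le C\varrho.\qquad∎$$

Call an assignment *$\gamma$-optimal* if its value $\sum_t\langle z_t,u_t\rangle$ is within $\gamma$ of the maximum.

**Lemma A.5.** *Let $z_t=\xi_t+h_t$, with nonrandom $h_t$. For every integer $M\ge1$, the probability that more than $n^M$ assignments are $\gamma$-optimal is at most*
$$n^{M(M+2)}(C\gamma n^{1/a})^{M/d}.$$

**Proof.** Suppose that the set $\mathcal A_0$ of $\gamma$-optimal assignments has more than $n^M$ elements. For $i=1,\dots,M$, choose an index $t_i$ at which the members of $\mathcal A_{i-1}$ do not all agree. Let $\mathcal A_i\subset\mathcal A_{i-1}$ be a largest class with a common value at $t_i$, so that $|\mathcal A_i|>n^{M-i}$. Choose $u^i\in\mathcal A_{i-1}\setminus\mathcal A_i$, and finally $u^0\in\mathcal A_M$. The $t_i$ are distinct. The difference $u^i-u^0$ vanishes at $t_1,\dots,t_{i-1}$ and has norm at least $n^{-1/a}$ at $t_i$.

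There are at most $n^{M(M+2)}$ possibilities for the indices $t_l$ and the values $u^i_{t_l}$. Fix one, and condition on all the other $z_t$. The best value of an assignment that agrees with $u^i$ at $t_1,\dots,t_M$ is a constant plus $\sum_l\langle z_{t_l},u^i_{t_l}\rangle$. These $M+1$ best values must lie within $\gamma$ of each other. The comparison of $i$ with $0$ involves only $z_{t_i},\dots,z_{t_M}$, and confines $z_{t_i}$ to a slab of width at most $2\gamma n^{1/a}$.

The density of $\xi_t$ is at most $C|z|^{1-d}$. Splitting at $|z|=w^{1/d}$ shows that a slab of width $w$ has probability at most $Cw^{1/d}$. Integrating successively over $z_{t_1},\dots,z_{t_M}$ proves the claim. ∎

**Lemma A.6.** *For every $\varepsilon>0$, there is an $r>0$ such that the following holds with probability tending to one. Let $\phi$ be any convex 1-Lipschitz function, and let $v_t\in\partial\phi(z_t)$ with $|z_t-\xi_t|\le r$ for all $t$. Then, with $\bar J=n^{-1}\sum_tJ(v_t)$,*
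$$\max_{i\le m}\Big|n^{-1}\sum_{t>i}J(v_t)J(v_{t-i})'-\bar J\bar J'\Big|\le\varepsilon.$$

**Proof.** Let $\Delta_n(r)$ be the supremum of the left-hand side. Almost surely, for each $i\le m$, the empirical law of $(\xi_t,\xi_{t-i})$ converges weakly to the product law. Work on this event, and take any $r_n\to0$ and any corresponding choices $\phi_n$, $z_t$, $v_t$.

Every subsequence has a further subsequence along which $\phi_n-\phi_n(0)$ converges locally uniformly to a convex function $\phi$. The subgradient inequality passes to the limit. Hence any weak limit of the empirical law of $(\xi_t,v_t)$ is concentrated on the graph of $\partial\phi$.

Since $\xi_t$ has a density, $\phi$ is differentiable at $\xi_t$ almost surely. Along the subsequence, the empirical law of $(v_t,v_{t-i})$ therefore converges to that of two independent copies of $\nabla\phi(\xi)$. Thus $\Delta_n(r_n)\to0$, and so $\lim_{r\downarrow0}\limsup_n\Delta_n(r)=0$ almost surely. By Kolmogorov's zero–one law, $\limsup_n\Delta_n(r)$ is almost surely constant, so $r$ can be chosen nonrandomly. ∎

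### A.4 An expansion valid for all nearby parameter values

Define
$$N_i=n^{-1/2}\sum_{t>i}J(U_t)J(U_{t-i})',\qquad S_i(\theta,\zeta)=\sum_{j\ge i}g(G\Psi_j(\theta)\zeta)\,g(G\Psi_{j-i}(\theta)\zeta)'.$$
The central limit theorem for $m$-dependent sequences gives $N\Rightarrow\mathcal N(0,I_\nu)$.

**Lemma A.7.** *For all $\lambda\in(0,1]$ and $\varepsilon>0$, there exist $\kappa,\delta>0$ such that, under (3.1) and with probability tending to one,*
$$\Big|\Gamma_i(\theta)-N_i-\frac\lambda{2d}\sum_{\zeta\in\mathcal Z}S_i(\theta,\zeta)\Big|\le\varepsilon(1+L(\theta))\tag{A.6}$$
*for all $i\le m$ and $|\theta-\theta_0|\le\delta$.*

**Proof.** We take $\delta\le\kappa\le1$ small. The constants below do not depend on $\kappa$ or $\delta$. Replacing $(n-i)^{-1/2}$ by $n^{-1/2}$ in $\Gamma_i$ costs $O(n^{-1/2})$, so we do this.

Give $\theta$ the *level* $\ell=\lceil L(\theta)+\log n\rceil$. For large $n$, we have $\log n\le\ell\le2\kappa\sqrt n$. Put
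$$\omega_\ell=(n^{-a_0}+\ell/\sqrt n)^{\beta/(2d+6)},$$
so that $\omega_\ell\ge n^{-1/8}$ and $\omega_\ell\ge c\ell/\sqrt n$.

We show that, with probability tending to one, the left-hand side of (A.6) is uniformly at most $C\ell\omega_\ell+o_{\rm P}(1)$. This suffices. If $L\le\log n$, then $\ell\omega_\ell\to0$ uniformly. Otherwise, $\ell\le3L$ and $\omega_\ell\le(3\kappa)^{\beta/(2d+6)}$ for large $n$, and we choose $\kappa$ small. The radius $\delta$ is chosen afterwards, in Step 4.

*Step 1: windows and nets.* Let $M_1\ge1/\beta$ be a constant, specified in Step 3, and choose $M_2\ge1$ with $\bar\rho^{M_2}\le e^{-M_1-1}$. Put
$$h_t(\theta)=G\sum_{j=0}^{t-1}\Psi_j(\theta)\zeta_{t-j}.$$
Let $W=W_\ell$ be the set of times $t$ with a shock in $[t-M_2\ell,t]$. With probability tending to one, there are at most $2\sqrt n$ shocks. Then $|W|\le C\ell\sqrt n\le n/2$ for all levels, provided $\kappa$ is small.

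At level $\ell$, we have $G|\theta-\theta_0|\le e^\ell$. By (A.4), shocks older than $M_2\ell$ contribute $O(e^{-M_1\ell})$ to $h_t$. The parameters of level $\ell$ have a nonrandom net of mesh $e^{-M_1\ell}/G$, with at most $Ce^{k(M_1+1)\ell}$ points. Moving $\theta$ to the nearest net point also changes $h_t$ by $O(e^{-M_1\ell})$. Changes of this size alter $J(T(\xi_t+h_t))$ and $g(h_t)$ by $O(1/n)$, and are negligible.

By (A.4), $Z_t(\theta)=\xi_t+h_t(\theta)+O(|\theta-\theta_0|)$. Moreover, for large $n$,
$$|\theta-\theta_0|\le\min\{\kappa,e^{\ell-\kappa\sqrt n}\}\le2\ell/\sqrt n.$$
Lemma A.4, with $r=C(n^{-a_0}+\ell/\sqrt n)$, gives
$$|J(F_t(\theta))-J(T(\xi_t+h_t(\theta)))|\le C\omega_\ell\quad\text{for all }t,\tag{A.7}$$
$$|J(F_t(\theta))-J(U_t)|\le C\omega_\ell\quad\text{for }t\notin W.\tag{A.8}$$

Write $\Gamma_i(\theta)-N_i=\Lambda^{\rm in}+\Lambda^{\rm out}$. Both parts are sums of the terms
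$$n^{-1/2}\big[J(F_t(\theta))J(F_{t-i}(\theta))'-J(U_t)J(U_{t-i})'\big].$$
The part $\Lambda^{\rm out}$ contains those with $t,t-i\notin W$. The part $\Lambda^{\rm in}$ contains the others, of which there are at most $2|W|$.

*Step 2: the terms near shocks.* By (A.7), replacing $F_t(\theta)$ with $T(\xi_t+h_t(\theta))$ in $\Lambda^{\rm in}$ costs $O(\ell\omega_\ell)$. Given $(\zeta_t)$, the resulting sum has mean
$$n^{-1/2}\sum_{t\in W,\ t>i}g(h_t)g(h_{t-i})'+O(n^{-1/2}).\tag{A.9}$$
It depends on $O(\ell\sqrt n)$ independent variables, each with influence $O(n^{-1/2})$. By (A.1), a deviation exceeding $\ell\omega_\ell$ has probability at most $C\exp(-c\ell n^{1/4})$. The sum of these probabilities over all net points and levels tends to zero.

To evaluate (A.9), call a shock *isolated* if it is more than $3M_2\ell$ away from every other shock and from time $n$. For $1\le y\le C\sqrt n$, the number of pairs of shocks at distance at most $y$ has mean at most $y$ and variance $O(y+y^2/\sqrt n)=O(y)$. Apply Chebyshev's inequality along dyadic $y\ge\log n$. With probability tending to one, at every level only $O(\ell)$ shocks are not isolated. Their windows contribute $O(\ell^2/\sqrt n)$ to (A.9).

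The window of an isolated shock of type $\zeta$ contributes $n^{-1/2}\{S_i(\theta,\zeta)+O(\ell/n)\}$, and $|S_i(\theta,\zeta)|\le C\ell$. With probability tending to one, the number of shocks of each type is within $n^{3/8}$ of $\lambda\sqrt n/(2d)$. Hence
$$\Lambda^{\rm in}=\frac\lambda{2d}\sum_{\zeta\in\mathcal Z}S_i(\theta,\zeta)+O(\ell\omega_\ell).$$

*Step 3: the other terms, when $(M_1+1)\ell\le\kappa\sqrt n$.* Here $|\theta-\theta_0|\le e^{-M_1\ell}$. Let $\theta^*$ be the net point nearest to $\theta$, and put
$$z_t=\xi_t+h_t(\theta^*)1_{\{t\in W\}}.$$
Then $|Z_t(\theta)-z_t|\le Ce^{-M_1\ell}$. Thus $(F_t(\theta))$ is $\gamma$-optimal for $(z_t)$, with $\gamma=Cne^{-M_1\ell}$.

Apply Lemma A.5 conditionally on $(\zeta_t)$, with $M=2dk$. The probability that some net point of level $\ell$ has more than $n^M$ such assignments is at most
$$Cn^{M_3}e^{-k(M_1-1)\ell},\qquad M_3=M(M+2)+2k(1+1/a).$$
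Choose $M_1\ge M_3+2$. The sum over levels then tends to zero.

Now fix a level and a net point. Condition on $(\zeta_t)$, on $(\xi_t)_{t\in W}$, and on the unordered set $\{\xi_t:t\notin W\}$. The elements of that set occupy the times outside $W$ in uniformly random order.

View an assignment as a map from the points $z_t$ to the grid. Neither $\gamma$-optimality nor the inequality (A.8) depends on the random order. The conditioning therefore determines a list of maps, of length at most $n^M$ outside the exceptional event above. On the event of Step 1, this list contains $(F_t(\theta))$ for every $\theta$ attached to the net point.

For each listed map, a transposition of two times outside $W$ changes $\Lambda^{\rm out}$ by at most $C\omega_\ell/\sqrt n$. By (A.1), its deviation from its conditional mean exceeds $\ell\omega_\ell$ with probability at most $Ce^{-c\ell^2}$. Since $\ell\ge\log n$, the sum of these probabilities over maps, net points and levels tends to zero.

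It remains to bound the conditional mean. Let $\bar J_F$ and $\bar J_U$ be the averages, over $t\notin W$, of the assigned scores and of the $J(U_t)$. Sampling without replacement bounds the mean by
$$\sqrt n\,(|\bar J_F|^2+|\bar J_U|^2)+O(n^{-1/2}).$$
Assumption 2(iii) gives $|\bar J_F|\le o(n^{-1/4})+C\ell/\sqrt n$. Likewise, $|\bar J_U|\le O_{\rm P}(n^{-1/2})+C\ell/\sqrt n$, uniformly in $\ell$. The mean is thus at most $o_{\rm P}(1)+C\ell\omega_\ell$.

*Step 4: the other terms, when $(M_1+1)\ell>\kappa\sqrt n$.* Here $\ell\omega_\ell\ge\varepsilon_\kappa\sqrt n$, for a constant $\varepsilon_\kappa>0$ that does not depend on $\delta$. Let $r$ be given by Lemma A.6 for $\varepsilon_\kappa$. Choose $\delta$ so small that $|Z_t(\theta)-\xi_t|\le r$ for all $t\notin W$ and all large $n$.

By duality for the assignment problem, there is a maximum $\phi$ of affine functions, with slopes in the grid, such that $F_t(\theta)\in\partial\phi(Z_t(\theta))$ for all $t$. Put $v_t=F_t(\theta)$ for $t\notin W$, and choose $v_t\in\partial\phi(\xi_t)$ for $t\in W$. Since $\partial\phi$ is monotone, Lemma A.4 applies to the pairs $(\xi_t,v_t)$ with $t\in W$. Together with (A.8), this gives $|J(v_t)-J(U_t)|\le C\omega_\ell$ for every $t$. Hence
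$$\Lambda^{\rm out}=n^{-1/2}\sum_{t>i}J(v_t)J(v_{t-i})'-N_i+O(\ell\omega_\ell).$$
The average of the $J(v_t)$ has norm at most $o(n^{-1/4})+C\ell/\sqrt n$. Lemma A.6 now gives, with probability tending to one,
$$|\Lambda^{\rm out}|\le\varepsilon_\kappa\sqrt n+|N_i|+o(1)+C\ell\omega_\ell=O(\ell\omega_\ell).\qquad∎$$

### A.5 Proofs of the propositions

**Proof of Proposition 2.1.** By exchangeability, the law of $\Gamma(\theta_0)$ depends on neither $f$ nor $\theta_0$. It is asymptotically $\mathcal N(0,I_\nu)$, as is known (compare HL, Proposition 4.1). This also follows from (A.6) at $\theta=\theta_0$, where $L$ and the $S_i$ vanish and $\varepsilon$ is arbitrary. The first claim follows.

If an admissible $\mathbf K$ exists, then $\mathbf C$ has rank $k$, and $\mathbf E$ is a projection onto $\ker\mathbf C$. Let $\Pi$ be the orthogonal projection onto that space. Then
$$\mathbf E\mathbf E'=\Pi+\mathbf E(I_\nu-\Pi)\mathbf E'\succeq\Pi,$$
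and both $\mathbf E\mathbf E'$ and $\Pi$ have range $\ker\mathbf C$. Thus $Q^*(\theta_0;\mathbf K)\le|\Pi\Gamma(\theta_0)|^2$ for all admissible $\mathbf K$. The right-hand side is distribution-free and asymptotically $\chi^2_{\nu-k}$. ∎

**Proof of Proposition 3.1.** Given $\eta$, take $\mathbf e$ from Lemma A.1 and $c_0,C_0$ from Lemma A.3. These do not depend on $\sigma$. Choose $\lambda\in(0,1]$ with $\lambda C_0\le\eta$, and put $c_2=\lambda c_0/(2d)$. Then choose $\sigma$ so small that $c_2\log(1/\sigma)\ge1+1/\eta$.

For each $\zeta\in\mathcal Z$, apply Lemma A.3 to $x_j=G\Psi_j(\theta)\zeta$, and call the resulting number $s_\zeta$. Put
$$s=\frac\lambda{2d}\sum_{\zeta\in\mathcal Z}s_\zeta,\qquad V=G\max_{l,\zeta}|R_l(\theta)\zeta|.$$
Then $s\ge c_2\log^+(V/\sigma)-1$. In particular, $s<1/\eta$ implies $V\le1$. By Lemma A.2, we also have
$$1+L(\theta)\le C_3(1+s),$$
with $C_3$ independent of $\kappa$ and $n$. This proves (iii).

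Apply Lemma A.7 with $\varepsilon=\eta/(C_3\sqrt d)$ to fix $\kappa$ and $\delta$. Both the norm and the trace of the error in (A.6) are then at most $\eta(1+s)$. Averaging the bounds of Lemma A.3 adds at most $2\eta s+\eta$. This proves (i) and (ii) for the innovations (3.1).

Finally, $\mathcal M$ is dense in $L^1$ among all densities. Indeed, one may convolve with a narrow Gaussian, discretize the mixing law, and correct the mean with a remote component of arbitrarily small weight. Choose $f_n\in\mathcal M$ within $n^{-2}$ of the density of (3.1). The two laws of $(\epsilon_1,\dots,\epsilon_n)$ are then within $1/n$ in total variation. For large $n$, $\xi_t$ is determined by $\epsilon_t$ under (3.1), so $N$ can be regarded as a measurable function of the innovations. All assertions therefore transfer to $f_n$. ∎

**Proof of Proposition 4.1.** Apply Proposition 3.1 with $\eta\le1/6$, and work on its event. If $Q(\theta)\le x$, then (i) gives
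$$1+s\le Y:=2\big(1+\sqrt{dx}+\sqrt d\,|N|\big).$$
Let $\mathbf a=m^{-1/2}(\mathbf e\mathbf e',\dots,\mathbf e\mathbf e')$, a unit vector in $\mathbb R^\nu$. By (ii), either $Y\ge1/\eta$, or
$$\min_{y\ge0}|N+y\mathbf a|\le\sqrt x+3\eta\sqrt m\,Y.$$
For a standard Gaussian vector $N$,
$$\min_{y\ge0}|N+y\mathbf a|^2=|N|^2-\min\{\langle N,\mathbf a\rangle,0\}^2\sim\bar\chi^2_\nu,$$
and the joint law of this variable and $Y$ does not depend on $\mathbf a$. Under this joint law,
$$\limsup_n{\rm P}^{(n)}_{\theta_0;f_n}\Big(\min_{|\theta-\theta_0|\le\delta}Q(\theta)\le x\Big)\le{\rm P}(Y\ge1/\eta)+{\rm P}\big(\bar\chi_\nu\le\sqrt x+3\eta\sqrt m\,Y\big).$$
As $\eta\downarrow0$, the right-hand side tends to ${\rm P}(\bar\chi^2_\nu\le x)$. A sufficiently small $\eta$ gives the result. ∎

**Proof of Proposition 4.2.** Write $\pi_\theta(z)=\sum_{j=0}^D\pi_jz^j$. By the adjugate formula, $\pi_\theta(z)\mathbf c(z)$ is a polynomial of degree at most $D$. Its coefficient of order $D+1$ vanishes:
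$$\sum_{i=1}^{D+1}\pi_{D+1-i}\,\mathbf c_i=0.$$
Since $m\ge D+1$, we may define $\mathbf w\in\mathbb R^\nu$ with $i$th block $\pi_{D+1-i}\operatorname{vec}(I_d)$ for $i\le D+1$, and zero otherwise. Then $\mathbf C\mathbf w=0$ and $\mathbf C(I_m\otimes\mathbf K')\mathbf w=0$ for every $\mathbf K$. Thus $\mathbf E\mathbf w=\mathbf E'\mathbf w=\mathbf w$, and $\mathbf w$ is an eigenvector of $\mathbf E\mathbf E'$ with eigenvalue one. Consequently,
$$Q^*(\theta;\mathbf K)\ge\langle\mathbf w,\Gamma(\theta)\rangle^2/|\mathbf w|^2.$$

Near $\theta_0$, we have $\sum_j\pi_j=\pi_\theta(1)\ge c_4>0$ and $\sum_j|\pi_j|\le2^D$. Apply Proposition 3.1 with $3\eta2^D\le c_4/2$, reducing $\delta$ if necessary. Its part (i) gives
$$\langle\mathbf w,\Gamma(\theta)\rangle=\sum_{i=1}^{D+1}\pi_{D+1-i}\operatorname{tr}\Gamma_i(\theta)\ge c_4s/2-C(1+|N|).$$
If $|\theta-\theta_0|\ge e^{-\kappa\sqrt n/2}$, its part (iii) gives $s\ge c\sqrt n$ for large $n$. Since $N=O_{\rm P}(1)$ and $|\mathbf w|$ is bounded, claim (i) follows.

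By the Borel–Cantelli lemma, almost every $\theta_0$ is at distance at least $n^{-b-2}$ from $n^{-b}\mathbb Z^k$ for all large $n$. A consistent estimator with values in that lattice thus lies in the annulus of claim (i) with probability tending to one. This proves (ii). ∎
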